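\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\title{Sample-Optimal Adaptive Policy Learning for Weakly Communicating Average Reward MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
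We study how many calls to a generative model are needed to learn, with probability $1-\delta$, an $\eps$-optimal deterministic policy in a weakly communicating average reward MDP with $S$ states, $A$ actions and optimal bias span at most $H$. Wang, Wang and Yang proved an upper bound of $\widetilde O(SAH\eps^{-3})$ and a lower bound of $\Omega(SAH\eps^{-2}\ln\frac1\delta)$. The best upper bound to date, $O(SAH\eps^{-2}\ln\frac{SA}{\delta})$, is due to Zurek and Chen and is optimal for nonadaptive sampling. We give an adaptive algorithm that uses
\[
O\Big(SH\big(A\ln\tfrac1\delta+\ln S\big)\big(\eps^{-2}+\eps^{-1}\log^* S\big)\Big)
\]
samples, where $\log^*$ is the iterated logarithm. No bound on the mixing time or the diameter is assumed. We also prove that every adaptive algorithm needs $\Omega(SH\eps^{-2}\ln S)$ samples. Consequently, for all small enough $\eps$, the minimax sample complexity is $\Theta(SH\eps^{-2}(A\ln\frac1\delta+\ln S))$, with universal constants.
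\end{abstract}

\section{Introduction}

An average reward Markov decision process (AMDP) models an agent that acts forever and is judged by its long-run reward per step \cite{puterman}. We consider the problem of learning a good policy when the transition probabilities are unknown and a generative model returns a sample of the next state for any requested state-action pair. The learner must output a stationary deterministic policy whose gain is within $\eps$ of the optimum from every initial state.

Wang, Wang and Yang \cite{wwy} showed that the difficulty of this problem is governed by the span $H$ of the optimal bias. Their main theorem gives an algorithm with $O(SAH\eps^{-3}\ln\frac{SA}{\eps\delta})$ samples for weakly communicating MDPs. They also proved a lower bound of $\Omega(SAH\eps^{-2}\ln\frac1\delta)$, which allows each query to depend on earlier answers. Zurek and Chen removed the extra $\eps^{-1}$ \cite{zc24} and recently sharpened the bound to $O(SAH\eps^{-2}\ln\frac{SA}\delta)$ \cite{zc26}. They showed that this is optimal when the queries are fixed in advance. For general algorithms, a gap of order $\ln(SA)$ remained.

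We show that neither bound is the answer in general. For small $\eps$ the minimax sample complexity is
\begin{equation}\label{eq:rate}
\Theta\Big(\frac{H}{\eps^2}\Big(SA\ln\frac1\delta+S\ln S\Big)\Big).
\end{equation}
There is no factor $\ln A$, and the factor $\ln S$ is paid for only one action per state. In particular, once $A\ln\frac1\delta\ge\ln S$, the lower bound of \cite{wwy} is attained up to a constant. At constant confidence, a constant multiple of $H\eps^{-2}$ samples per pair, on average, then yields a policy that is good from all $S$ states simultaneously. Our upper bound has the form \eqref{eq:rate} as soon as $\eps\le1/\log^*S$; recall that $\log^*S\le5$ for $S\le2^{65536}$. Table~\ref{tab} compares the bounds.

\subsection{Related works}

Early results assumed that every policy mixes quickly. Primal-dual methods were analyzed under this assumption in \cite{wang17,js20}, and a reduction to discounted MDPs in \cite{js21}. The optimal dependence on the mixing time, up to logarithms, was obtained in \cite{wbg}.

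For weakly communicating MDPs, the closest works are \cite{wwy,zc24,zc26}. All three reduce to a discounted problem and sample every pair equally often. The span $H$ cannot be estimated efficiently \cite{tdk}, but the rate $\widetilde O(SAH\eps^{-2})$ is attainable without knowing it \cite{zc25}. Model-free algorithms now reach this rate too, with a lower-order conditioning term in \cite{zc26b} and for all $\eps$ in \cite{mf26}. To our knowledge, no earlier upper bound for this class is below $SAH\eps^{-2}\ln\frac{SA}\delta$.

In multi-armed bandits, median elimination \cite{emm} shows that adaptivity removes the logarithm of the number of arms. Applying it at each state of an MDP does not give \eqref{eq:rate}. The values by which actions should be compared are unknown, and a union bound over states would multiply $SA$ by $\ln S$.

\begin{table}[t]
\centering
\caption{Total sample complexity for weakly communicating AMDPs, up to constants. The lower bounds hold under side conditions; ours are in Theorem~\ref{thm:lower}.\label{tab}}
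\medskip
\begin{tabular}{llll}
\toprule
Type & Reference & Sample complexity & Sampling\\
\midrule
Upper & \cite{wwy} & $SAH\eps^{-3}\ln\frac{SA}{\eps\delta}$ & nonadaptive\\[2pt]
 & \cite{zc24} & $SAH\eps^{-2}\ln\frac{SAH}{\eps\delta}$ & nonadaptive\\[2pt]
 & \cite{zc26} & $SAH\eps^{-2}\ln\frac{SA}{\delta}$ & nonadaptive\\[2pt]
 & \textbf{Theorem~\ref{thm:upper}} & $SH(A\ln\frac1\delta+\ln S)(\eps^{-2}+\eps^{-1}\log^*S)$ & adaptive\\
\midrule
Lower & \cite{zc26} & $SAH\eps^{-2}\ln\frac{SA}{\delta}$ & nonadaptive\\[2pt]
 & \cite{wwy} & $SAH\eps^{-2}\ln\frac1\delta$ & adaptive\\[2pt]
 & \textbf{Theorem~\ref{thm:lower}} & $SH(A\ln\frac1\delta+\ln S)\,\eps^{-2}$ & adaptive\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approach}

The optimal gain is the same at every state. Once it has been estimated, we can test whether a policy is good from a given state by sampling only the actions of that policy. We therefore search cheaply, accept that the search will fail at some states, find these states, and search again only there.

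The search is a game between a bandit learner, who chooses state-action pairs, and an opponent, who chooses bias functions, as in \cite{wang17,js20}. The learner is an implicitly normalized forecaster \cite{ab} with an optimistic bonus \cite{acfs}, and it exploits the fact that exploration need not be charged to its regret \cite{ams}. We choose its potential so that it has a second-order regret bound without logarithms. The opponent uses the Prod rule \cite{cms} and absorbs the second-order term. A rounding lemma shows that the opponent needs only $S^{O(S)}$ functions, whatever $H$ and $\eps$ are.

The test computes a lower solution of the Bellman inequality. Its analysis combines the leave-one-out method of \cite{aky} with the monotone bracketing idea of \cite{zc26}. Lower solutions can be merged by taking pointwise maxima, a property also used in \cite{swwyy}. Each time we restrict the search to the states that remain unsolved, the range of the lower solution must accommodate another $O(H)$. The unsolved fraction falls as the inverse of a tower of twos, so only $\log^*S$ restrictions are needed.

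For the lower bound we link $\lfloor S/2\rfloor$ copies of the two-state component of \cite{joa,wwy} by transitions too rare to observe. One wrong action traps the chain in its component almost all the time. The learner must then recover $\lfloor S/2\rfloor$ noisy bits without error, which costs a factor $\ln S$, as in \cite{frpu}.

\section{Setting}

\paragraph{Markov decision process}
An MDP is a tuple $(\cS,\cA,P,r)$ with $S=|\cS|\ge2$ states, $A=|\cA|$ actions, transition laws $P(\cdot|s,a)$ and known rewards $r(s,a)\in[0,1]$. A stationary policy assigns a distribution over actions to each state. For $f:\cS\to\mathbb R$, put $\spn(f)=\max f-\min f$. For a transition $(s,a,s')$, put
\[
\Delta f=f(s')-f(s).
\]
We write $\E_{s,a}$ for expectation over $s'\sim P(\cdot|s,a)$, and $\E_{s,\pi}$ when also $a\sim\pi(\cdot|s)$. Inside these expectations, $r$ means $r(s,a)$.

\paragraph{Average reward MDP}
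The gain of $\pi$ is $\rho^\pi(s)=\lim_{T}\frac1T\E^\pi_s\sum_{t<T}r(s_t,a_t)$, and $\rho^*=\max_\pi\rho^\pi$. A policy is $\eps$-optimal if $\rho^\pi\ge\rho^*-\eps$ at every state. Summing along a trajectory shows that, for any $u:\cS\to\mathbb R$,
\begin{equation}\label{eq:cert}
\rho^\pi\ge\min_s\E_{s,\pi}[r+\Delta u],\qquad \rho^*\le\max_{s,a}\E_{s,a}[r+\Delta u].
\end{equation}

\paragraph{Connection assumption of MDP}
All MDPs below are weakly communicating: apart from states that are transient under every policy, each state can be reached from each other state under some policy. Then $\rho^*$ is constant, and the optimal bias solves
\begin{equation}\label{eq:bellman}
\max_a\E_{s,a}[r+\Delta h^*]=\rho^*\qquad\text{for all }s
\end{equation}
\cite[Chapters 8--10]{puterman}. We call a number $H\ge1$ \emph{valid} if \eqref{eq:bellman} has a solution with $\spn(h^*)\le H$. In that case we normalize it so that $0\le h^*\le H$.

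\paragraph{Generative model}
A query $(s,a)$ returns an independent sample from $P(\cdot|s,a)$. An algorithm may be randomized, and may choose its queries and its stopping time from earlier answers.

\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-correct} for $(S,A,H)$ if, on every MDP of this size for which $H$ is valid, it stops almost surely and returns an $\eps$-optimal stationary deterministic policy with probability at least $1-\delta$.
\end{definition}

Finally, let $k_0=1$ and $k_{j+1}=2^{k_j}$, so that $\log^*S=\min\{j:k_j\ge S\}$. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

\section{Main results}

Algorithm~\ref{alg} maintains a policy $\pi$ and a function $u\ge0$ that certifies $\pi$, in the sense of \eqref{eq:cert}, at the states where $u>0$. It raises $u$ until $u$ is positive everywhere. The subroutines \textsc{Estimate} and \textsc{Patch} are defined in Section~\ref{sec:upper}. We have not optimized constants.

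\begin{algorithm}[t]
\caption{Learning by repeated patching}\label{alg}
\begin{algorithmic}[1]
\Require A generative model, a span bound $H\ge1$, accuracy $\eps$, failure probability $\delta$.
\State Set $J=\log^*S$, $\eta_0=\eps/2000$, $L_0=40HJ$ and $\lambda_0=\min\{\eta_0/(500H),\,1/(700L_0)\}$.
\State Set $\eta_j=2^{-j}\eta_0$, $\lambda_j=2^{-j}\lambda_0$, $\delta_j=\delta/(20k_j^2)$ and $L_{j+1}=L_j-18H-384\eta_jL_j/\eps$.
\State $\hat\rho\gets\textsc{Estimate}(\cS)$ with parameters $(\eta_0,\lambda_0,\delta/2)$. Let $\rho$ be the point of $[0,1]$ nearest to $\hat\rho-2\eta_0$.
\State Set $u\equiv0$ and let $\pi$ be any deterministic policy.
\For{$j=0,\dots,J-1$}
\For{$5k_j$ rounds}
\State $U\gets\{s:u(s)<L_j\}$ and $Q\gets\{s:u(s)<L_{j+1}\}$.
\State $(w,\pi')\gets\textsc{Patch}(U,Q,\rho)$ with parameters $(L_j,\eta_j,\lambda_j,\delta_j)$.
\State At each $s\in U$ with $w(s)>u(s)$, set $u(s)\gets w(s)$ and $\pi(s)\gets\pi'(s)$.
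\State \textbf{if} $u>0$ everywhere \textbf{then return} $\pi$.
\State \textbf{if} $u<L_{j+1}$ on more than half of $Q$ \textbf{then return} \textsc{fail}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result: Upper Bound]\label{thm:upper}
Let $H\ge1$, $\eps\in(0,1]$ and $\delta\in(0,\frac12]$. On every run, Algorithm~\ref{alg} uses
\[
O\Big(SH\Big(A\ln\frac1\delta+\ln S\Big)\Big(\frac1{\eps^2}+\frac{\log^*S}{\eps}\Big)\Big)
\]
samples. If $H$ is valid, then with probability at least $1-\delta$ it returns an $\eps$-optimal deterministic policy. If $H$ is not valid, then with probability at least $1-\delta$ it returns such a policy or \textsc{fail}.
\end{theorem}

The last assertion lets us guess $H$ by doubling.

\begin{corollary}\label{cor:agnostic}
Let $H=\max\{1,\spn(h^*)\}$. There is an algorithm that is not given $H$ and that, with probability at least $1-\delta$, returns an $\eps$-optimal deterministic policy within the sample bound of Theorem~\ref{thm:upper}, with $\ln\frac1\delta$ replaced by $\ln\frac{\ln(4H)}\delta$.
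\end{corollary}

Algorithm~\ref{alg} keeps weights on $S^{O(S)}$ functions, so its running time is exponential. This can be avoided at a cost that affects only the term without $A$.

\begin{proposition}\label{prop:efficient}
Theorem~\ref{thm:upper} holds, with $\ln S$ replaced by $\ln(SH/\eps)$, for a variant of Algorithm~\ref{alg} that performs $\operatorname{poly}(S,A,H,\frac1\eps,\ln\frac1\delta)$ steps. Each step is an elementary operation, a convex quadratic program over a box, or the solution of a monotone scalar equation.
\end{proposition}

Both terms of \eqref{eq:rate} are necessary.

\begin{theorem}[Main Result: Lower Bound]\label{thm:lower}
Let $S,A,H\ge2$, $\eps\in(0,\frac1{32}]$ and $\delta\in(0,\frac14]$. For every $(\eps,\delta)$-correct algorithm, the worst-case expected number of samples, over MDPs for which $H$ is valid, is
\begin{enumerate}
\item[(a)] $\Omega(SH\eps^{-2}\ln S)$;
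\item[(b)] $\Omega(SAH\eps^{-2}\ln\frac1\delta)$, provided that $A\ge4$ and $H\ge108\,\eps\log_AS$.
\end{enumerate}
\end{theorem}

Part (a) is new. Part (b) is the bound of \cite{wwy}, whose construction requires $H=\Omega(\log_AS)$. We include a short proof because our condition is met by every $H$ when $\eps$ is small. The two theorems give the following.

\begin{corollary}\label{cor:theta}
Let $S,H\ge2$, $A\ge4$, $\delta\le\frac14$ and $\eps\le\min\{\frac1{32},\frac1{\log^*S},\frac{H}{108\log_AS}\}$. The minimax sample complexity is $\Theta(SH\eps^{-2}(A\ln\frac1\delta+\ln S))$.
\end{corollary}

\section{Analysis}

This section defines the subroutines, states their guarantees, and derives Theorem~\ref{thm:upper}. It then constructs the hard instances. The remaining proofs are in Appendix~\ref{app}.

\paragraph{Additional Notation}
Each call to a subroutine has its own parameters $L,\eta,\lambda,\delta$, which satisfy
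\begin{equation}\label{eq:params}
L\ge H,\qquad 0<\eta\le\frac\eps2,\qquad 0<\lambda\le\min\Big\{\frac{\eta}{500H},\frac1{700L}\Big\},\qquad 0<\delta\le\frac12 .
\end{equation}
Calls use fresh samples, and their guarantees hold conditionally on the past. For nonempty $U\subseteq\cS$, put
\[
N_U=\frac{|U|\,(A\ln\frac1\delta+\ln S)}{\lambda\eta}.
\]
For $I=[0,R]$ or $I=[-R,0]$, let $\cF_U(I)$ be the set of functions $\cS\to I\cap\frac RS\mathbb Z$ that vanish outside $U$. It has $(S+1)^{|U|}$ elements.

For $k\in\{0,\dots,4\}$ and a policy or action $\pi$, define the penalized Bellman residual
\[
G_k(w,s,\pi)=\E_{s,\pi}\big[r+\Delta w-k\lambda(\Delta w)^2\big].
\]
Its empirical version $\widehat G_k$ keeps the exact mean reward and averages the other two terms over sampled transitions. The map $x\mapsto x-k\lambda x^2$ is increasing and $2$-Lipschitz on $[-2L,2L]$. Hence, for functions of span at most $2L$, both $G_k$ and $\widehat G_k$ are nondecreasing in each increment $w(s')-w(s)$. We refer to this as \emph{monotonicity}.

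\subsection{Upper bound}\label{sec:upper}

We start with two general tools. In the first, there are $K$ arms, and pulling arm $i$ returns an outcome $z$ from an unknown law. For a distribution $\mu$ over arms, $\E_\mu$ denotes expectation over $i\sim\mu$ and its outcome.

\begin{lemma}[Sampling game]\label{lem:game}
Let $\cH$ be finite, and let $g(h,z)$ be a known payoff with $\lambda|g|\le\frac1{50}$. There is a procedure that makes
$T=\lceil(3K\ln\frac2\delta+2\ln|\cH|)/(\lambda\eta)\rceil$
pulls and returns a number $\hat\rho$ and a distribution $\bar\mu$ with full support. For any distribution $\mu^\circ$ fixed in advance, with probability at least $1-\delta$,
\[
\min_{h\in\cH}\E_{\mu^\circ}[g(h,z)]-\eta\ \le\ \hat\rho\ \le\ \min_{h\in\cH}\E_{\bar\mu}\big[g(h,z)+13\lambda g(h,z)^2\big]+\eta .
\]
\end{lemma}

The second tool puts a function on a coarse grid and pays for the quadratic term at the same time. A concave change of scale creates slack, and a common random shift makes the rounding unbiased.

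\begin{lemma}[Rounding]\label{lem:round}
Let $I=[0,R]$ or $[-R,0]$, let $f:\cS\to I$ vanish outside $U$, and let $\xi\in(0,\frac12]$. There are a random $\tilde f\in\cF_U(I)$ and numbers $\sigma_s\in[1-\xi,1]$ such that $\E\tilde f(s)$ lies between $f(s)$ and $(1-\xi)f(s)$ and, for every pair $s,s'$,
\[
\E[\Delta\tilde f]+\frac{\xi}{8R}\Big(\E[(\Delta\tilde f)^2]+(\Delta f)^2\Big)\le\sigma_s\,\Delta f .
\]
\end{lemma}

The subroutine \textsc{Patch}$(U,Q,\rho)$ takes sets $\emptyset\ne Q\subseteq U\subseteq\cS$ and a number $\rho\in[0,1]$. It has four steps. Throughout, put $\tau=\rho-\eps/2$.

\paragraph{Step 1: estimate the gain available in $U$}
Define
\begin{equation}\label{eq:rhoU}
\rho_U=\min_b\ \max_{s\in U,\,a\in\cA}\E_{s,a}[r+\Delta b],
\end{equation}
where $b:\cS\to[0,H]$ vanishes outside $U$. By \eqref{eq:cert}, $\rho_{\cS}\ge\rho^*$. If $H$ is valid, the choice $b=h^*\mathbf 1_U$ gives $\rho_U\le\rho^*$. The subroutine \textsc{Estimate}$(U)$ runs Lemma~\ref{lem:game} with arms $U\times\cA$, class $\cF_U([0,H])$ and payoff $g=r+\Delta h$, and returns $\hat\rho$.

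\begin{lemma}\label{lem:estimate}
\textsc{Estimate}$(U)$ uses $O(N_U)$ samples. With probability at least $1-\delta$, we have $\hat\rho\ge\rho_U-\eta$ and, if $H$ is valid, $\hat\rho\le\rho^*+2\eta$.
\end{lemma}

Step 1 calls \textsc{Estimate}$(U)$ and sets $\rho'=\max\{\rho,\min\{1,\hat\rho+\eta\}\}\in[0,1]$. If $H$ is valid and $\rho\le\rho^*$, the event of the lemma implies
\begin{equation}\label{eq:rhoprime}
\max\{\rho,\rho_U\}\le\rho'\le\rho^*+3\eta .
\end{equation}

\paragraph{Step 2: propose a randomized policy}
Let $q$ be uniform on $Q$ and let $\beta=\eps/(8L)$. Run Lemma~\ref{lem:game} with the class of sums $\cH=\cF_U([0,H])+\cF_U([-L,0])$. The arms are the pairs in $U\times\cA$, with payoff
\[
g=r-\rho'+\Delta h-\beta h(s)+\beta\langle q,h\rangle,
\]
and one idle arm with payoff $g=\beta\langle q,h\rangle$. Note that $|g|\le4L$, so $\lambda|g|\le\frac1{50}$. For $s\in U$, let $\bar\pi(a|s)$ be proportional to $\bar\mu(s,a)$.

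\begin{lemma}\label{lem:propose}
Step 2 uses $O(N_U)$ samples. Suppose that $H$ is valid and \eqref{eq:rhoprime} holds. With probability at least $1-\delta$, there exists $v:\cS\to[-L,H]$ such that
\begin{equation}\label{eq:v}
G_4(v,s,\bar\pi)\ge\tau\qquad\text{for all $s\in U$ with $v(s)>-L$,}
\end{equation}
and $v\ge-16H-384\eta L/\eps$ on at least half of $Q$.
\end{lemma}

\begin{proof}[Proof Idea]
The optimal policy, started from $q$ and stopped on leaving $U$, shows that the value of the game is not much below zero. If the largest $v$ that $\bar\pi$ supports were low on most of $Q$, rounding it would give the opponent a reply with a much lower payoff. See Appendix~\ref{app:upper}.
\end{proof}

\paragraph{Step 3: evaluate the proposal}
At each $s\in U$, draw $\lceil\ln(2S/\delta)/(\lambda\eta)\rceil$ transitions under $\bar\pi$. Let $\Lambda=\eta\mathbb Z\cap[0,L]$. A function $f:\cS\to\Lambda$ \emph{passes at} $s\in U$ if $f(s)=0$ or $\widehat G_3(f,s,\bar\pi)\ge\tau-3\eta$. By monotonicity, passing is preserved under pointwise maxima. Let $w$ be the largest function that passes at every $s\in U$.

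To compute $w$, start from the constant $\max\Lambda$ and repeatedly subtract $\eta$ at a state that does not pass. By monotonicity the iterate stays above $w$, so it reaches $w$ in at most $SL/\eta$ updates.

\begin{lemma}\label{lem:evaluate}
Step 3 uses $O(N_U)$ samples. Each of the following holds with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(i)] $G_2(w,s,\bar\pi)\ge\tau-4\eta$ for all $s\in U$ with $w(s)>0$.
\item[(ii)] $w\ge v+L-H-\eta$, where $v:\cS\to[-L,H]$ is any function that satisfies \eqref{eq:v} and is fixed before Step 3.
\end{enumerate}
\end{lemma}

\paragraph{Step 4: select actions}
Since $w$ is now fixed, each state poses a bandit problem with a known target value. We find a candidate action and then verify it, a pattern used for bandits in \cite{karnin}. Only the verification needs a union bound over states.

\begin{lemma}\label{lem:select}
There is a procedure that uses $O(N_U)$ samples and returns $\pi':U\to\cA$ with the following property. If conclusion (i) of Lemma~\ref{lem:evaluate} holds, then with probability at least $1-\delta$,
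\begin{equation}\label{eq:sound}
\E_{s,\pi'}[r+\Delta w]\ge\rho-\eps/2-6\eta\qquad\text{for all $s\in U$ with $w(s)>0$.}
\end{equation}
\end{lemma}

\textsc{Patch} runs the four steps with failure parameter $\delta/4$ each and returns $(w,\pi')$. Since $\eta\le H$, Lemmas~\ref{lem:estimate}--\ref{lem:select} and a union bound give the next statement.

\begin{proposition}\label{prop:patch}
\textsc{Patch} uses $O(N_U)$ samples on every run. With probability at least $1-\delta$, inequality \eqref{eq:sound} holds and, if $H$ is valid and $\rho\le\rho^*$, then $w\ge L-18H-384\eta L/\eps$ on at least half of $Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Parameters.} We have $\sum_j384\eta_j/\eps\le0.384$. Thus $L_j$ decreases and, for $j\le J$,
\[
L_j\ge L_0-18HJ-0.384L_0\ge6HJ .
\]
So \eqref{eq:params} holds in every call. At the start of a round $u$ vanishes somewhere, so $\emptyset\ne Q\subseteq U$.

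\emph{Sample count.} A round of level $j$ that does not stop the algorithm at least halves the set $\{u<L_{j+1}\}$. If level $j$ is completed, this set has at most $2^{-5k_j}S=S/k_{j+1}^5$ elements. Hence $|U|\le S/k_j^5$ throughout level $j$. Since $S/k_J^5<1$ and $L_J>0$, the algorithm returns by the end of level $J-1$. Using $4^j\le k_j^2$, the number of samples at level $j$ is
\[
O\Big(k_j\cdot\frac{S}{k_j^5}\cdot\frac{k_j^2}{\lambda_0\eta_0}\Big(A\ln\frac{20k_j^2}{\delta}+\ln S\Big)\Big).
\]
The sum over $j$, together with the initial estimate, is $O(S(A\ln\frac1\delta+\ln S)/(\lambda_0\eta_0))$. Finally, $1/(\lambda_0\eta_0)=O(H\eps^{-2}+HJ\eps^{-1})$.

\emph{Correctness.} The failure probabilities add up to at most $\delta/2+\sum_j5k_j\delta_j\le\delta$. Assume that no call fails its guarantee. By Lemma~\ref{lem:estimate}, $\rho\ge\rho^*-3\eta_0$, and $\rho\le\rho^*$ if $H$ is valid. We claim that, at all times,
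\begin{equation}\label{eq:inv}
\E_{s,\pi}[r+\Delta u]\ge\rho-\eps/2-6\eta_0\qquad\text{whenever }u(s)>0 .
\end{equation}
This is vacuous initially. Outside $U$ we have $u\ge L_j\ge w$, so an update replaces $u$ by $\max\{u,w\}$ on all of $\cS$. At a state whose value is unchanged, the action is unchanged and the increments can only grow. At a state whose value changes, we have $s\in U$ and $w(s)>0$, and the new increments are at least those of $w$. So \eqref{eq:sound} applies there, and the claim follows.

If a policy is returned, then \eqref{eq:inv} holds at every state. By \eqref{eq:cert}, $\rho^\pi\ge\rho^*-\eps/2-9\eta_0\ge\rho^*-\eps$. If $H$ is valid, Proposition~\ref{prop:patch} gives $w\ge L_{j+1}$ on at least half of $Q$ in every round, so \textsc{fail} is not returned.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
For $i=0,1,\dots$, run Algorithm~\ref{alg} with span bound $2^i$ and failure probability $\delta/(2(i+1)^2)$, until it returns a policy. With probability at least $1-\delta$, all the guarantees hold. The policy is then $\eps$-optimal, and it is returned no later than run $i=\lceil\log_2H\rceil$. Summing the sample bounds up to this run proves the claim.
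\end{proof}

\subsection{Lower bound}\label{sec:lower}

Put $m=\lfloor S/2\rfloor$ and $p=1/H\le\frac12$. Unassigned transition probability always goes to a self-loop.

\paragraph{The components}
For $i\in\mathbb Z_m$ there are two states $x_i,y_i$. Every action at $y_i$ has reward $0$ and moves to $x_i$ with probability $p$. If $S$ is odd, there is one further state, whose actions have reward $\frac12$ and move to $x_0$ with probability one.

\paragraph{The hard MDPs for part (a)}
Fix a small $\zeta>0$ and let $\theta\in\{1,2\}^m$. In $M_\theta$, all actions at $x_i$ have reward $1$. Action $\theta_i$ moves to $y_i$ with probability $p$, and jumps to a uniformly random $x_j$ with probability $\zeta$. For every other action, these probabilities are $p(1+8\eps)$ and $\zeta^2$. A wrong action therefore makes its component both less rewarding and much harder to leave.

\paragraph{The hard MDPs for part (b)}
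Let $B=\lfloor A/2\rfloor$. At $x_i$ there are $B$ \emph{travel actions} with reward $\frac12$, which lead deterministically to $x_{Bi+j\bmod m}$ for $j=0,\dots,B-1$. The other actions are \emph{arms}. They have reward $1$ and move to $y_i$ with probability $p$. In $M_0$, this probability is lowered to $p(1-8\eps)$ for one designated arm at $x_0$. For each other arm $(x_i,a)$, the MDP $M_{i,a}$ is obtained from $M_0$ by lowering its probability to $p(1-16\eps)$.

\medskip
Appendix~\ref{app:lower} analyzes both families.

\section{Relationship Between Different Parameter Regimes}

\subsection{Adaptive and nonadaptive sampling}
Fix $\delta$, and consider parameters for which both Corollary~\ref{cor:theta} and the nonadaptive lower bound of \cite{zc26} apply. The ratio of the two complexities is of order
\[
\frac{A\ln(SA)}{A+\ln S}=\Theta\big(\min\{A,\ln(SA)\}\big).
\]
So adaptivity saves the whole factor $\ln(SA)$ when $A\ge\ln S$. When $A\le\ln S$, the adaptive complexity is $\Theta(SH\eps^{-2}\ln S)$ and does not depend on the number of actions.

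\subsection{Span and diameter}
In a communicating MDP of diameter $D$, the number $H=D$ is valid \cite{bt}. For $\eps\le1/\log^*S$ and $A\ln\frac1\delta\ge\ln S$, Theorem~\ref{thm:upper} therefore gives $O(SAD\eps^{-2}\ln\frac1\delta)$. This matches the diameter form of the lower bound in \cite[Theorem 4]{wwy}. The instances of Theorem~\ref{thm:lower}(a) have very large diameter, so they do not show that $\ln S$ is needed when $D$ is the parameter.

\subsection{Coarse accuracy}
For arbitrary $\eps$, our upper bound exceeds \eqref{eq:rate} by a factor $O(1+\eps\log^*S)$. When this factor is large and $A$ or $\delta$ is small, the bound of \cite{zc26} can be the smaller one. The better of the two algorithms can be chosen in advance.

\section{Conclusion}

For small $\eps$, we have determined up to universal constants the sample complexity of learning a deterministic policy in a weakly communicating AMDP. Three questions remain open. We do not know whether the lower-order term with $\log^*S$ is necessary, whether the exact rate can be reached in polynomial time for all $A$, or whether the term $S\ln S$ persists when the output may be a randomized stationary policy.

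\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Lemmas for the upper bound}\label{app:upper}

We use the inequalities $e^x\le1+x+x^2$ and $e^{-x-x^2}\le1-x$, which hold for $|x|\le\frac12$.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
\emph{The procedure.} For $c>0$ and $X\in\mathbb R^K$, define
\[
\psi(c)=-\frac1\lambda\ln\big(1-e^{-\lambda c/K}\big),\qquad
\Phi(X)=\min_{\nu>\max_iX(i)}\Big\{\nu+\sum_i\psi(\nu-X(i))\Big\}.
\]
The objective is strictly convex in $\nu$ and diverges at both ends of its domain. At its minimizer, the first-order condition says that
\[
p(i)=\frac{1}{K\big(e^{\lambda(\nu-X(i))/K}-1\big)}
\]
is a probability vector. Since $\psi>0$, we have $\Phi(X)\ge\max_iX(i)$. Taking $\nu=(K/\lambda)\ln2$ gives $\Phi(0)\le2K/\lambda$.

Start with $X_1=0$ and with $W_1$ uniform on $\cH$. In round $t$, let $p_t$ be the vector associated with $X_t$, and put $\tilde p_t(i)=\frac12p_t(i)+\frac1{2K}$. Pull $i_t\sim\tilde p_t$ and observe $z_t$. Write $g_t(h)=g(h,z_t)$, and set
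\[
\omega_t=\frac{p_t(i_t)}{\tilde p_t(i_t)}\le2,\qquad
y_t=\E_{h\sim W_t}\big[g_t(h)+\lambda g_t(h)^2\big],\qquad
\ell_t(h)=\omega_t\big(g_t(h)+7\lambda g_t(h)^2\big).
\]
Obtain $X_{t+1}$ by adding $y_t/\tilde p_t(i_t)$ to coordinate $i_t$ of $X_t$, and let $W_{t+1}(h)\propto W_t(h)(1-\lambda\ell_t(h))$. Return $\hat\rho=\Phi(X_{T+1})/T$ and $\bar\mu=\frac1T\sum_tp_t$.

\emph{The lower estimate.} Let $\bar g_t(z)=\E_{h\sim W_t}g(h,z)$, a function determined before round $t$. Fix an arm $i$, write $\E_i$ for expectation over its outcome, and put $a_t=\lambda\mathbf 1\{i_t=i\}/(2K\tilde p_t(i))\in[0,\lambda]$. By Jensen's inequality, $a_ty_t\ge a_t\bar g_t(z_t)+(a_t\bar g_t(z_t))^2$. Hence $e^{-a_ty_t}\le1-a_t\bar g_t(z_t)$, whose conditional mean is at most $\exp(-\frac\lambda{2K}\E_i\bar g_t)$. It follows that $\E e^{Z_i}\le1$, where
\[
Z_i=\frac{\lambda}{2K}\Big(\sum_t\E_i\bar g_t-X_{T+1}(i)\Big).
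\]
By convexity, $\E\exp(\sum_i\mu^\circ(i)Z_i)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\Phi(X_{T+1})\ge\langle\mu^\circ,X_{T+1}\rangle\ge T\min_h\E_{\mu^\circ}[g(h,z)]-\frac{2K}\lambda\ln\frac2\delta .
\]
This gives the first inequality of the lemma.

\emph{The upper estimate.} Consider one round, and omit the indices $t$ and $i_t$. Put $d=\lambda y/(K\tilde p)$. Then $\lambda|y|\le0.021$, $|d|\le2\lambda|y|$ and $Kpd=\lambda\omega y$. Therefore
\[
Kp(e^d-1)\le x:=\lambda\omega(y+2\lambda y^2),\qquad |x|\le\tfrac12 .
\]
If $\nu$ is kept fixed, the update multiplies $1-e^{-\lambda(\nu-X(i_t))/K}$ by $1-Kp(e^d-1)\ge1-x>0$. So the old $\nu$ remains admissible, and
\[
\Phi(X_{t+1})-\Phi(X_t)\le\frac{x+x^2}{\lambda}\le\omega(y+5\lambda y^2)\le\E_{h\sim W_t}\ell_t(h).
\]
The last step uses $y^2\le1.05\,\E_{h\sim W_t}g_t(h)^2$.

Next, $\lambda|\ell_t|\le\frac12$ and $\ell_t^2\le3\omega_tg_t^2$. For every $h$, comparing its unnormalized weight with the total weight gives
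\[
\frac1{|\cH|}\prod_t\big(1-\lambda\ell_t(h)\big)\le\prod_t\big(1-\lambda\E_{W_t}\ell_t\big).
\]
Taking logarithms,
\begin{equation}\label{eq:prod}
\sum_t\E_{W_t}\ell_t\le\sum_t\omega_t\big(g_t(h)+10\lambda g_t(h)^2\big)+\frac{\ln|\cH|}{\lambda}.
\end{equation}
For fixed $h$, the variable $x_t=\lambda\omega_t(g_t(h)+10\lambda g_t(h)^2)$ satisfies $|x_t|\le\frac12$ and $x_t^2\le3\lambda^2\omega_tg_t(h)^2$. Weighting by $\omega_t$ turns expectation under $\tilde p_t$ into expectation under $p_t$. So the conditional mean of $e^{x_t}$ is at most $\exp(\lambda\E_{p_t}[g+13\lambda g^2])$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $h\in\cH$ satisfies
\[
\frac1\lambda\sum_tx_t\le T\,\E_{\bar\mu}[g+13\lambda g^2]+\frac1\lambda\ln\frac{2|\cH|}{\delta}.
\]
Combining these bounds,
\[
\Phi(X_{T+1})\le T\min_h\E_{\bar\mu}[g+13\lambda g^2]+\frac{2K+2\ln|\cH|+\ln(2/\delta)}{\lambda}.
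\]
The last term is at most $T\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $V$ be the set of values of $f$, so $|V|\le S$. For $x,y\in I$, put
\[
\sigma(y)=1-\frac{\xi(y-\min I)}{2R}-\frac{\xi}{2S}\Big(|V\cap(-\infty,y)|+\tfrac12\mathbf 1\{y\in V\}\Big),\qquad
\varphi(x)=\int_0^x\sigma(y)\,dy .
\]
Then $\sigma\in[1-\xi,1]$, so $\varphi$ is $1$-Lipschitz and $\varphi(x)$ lies between $x$ and $(1-\xi)x$. If $x\in V$ and $y\ne x$, then $\sigma(x)-\sigma(y)$ has the sign of $y-x$ and magnitude at least $\frac{\xi|y-x|}{2R}+\frac{\xi}{4S}$. Set $\sigma_s=\sigma(f(s))$ and $D=\varphi(f(s'))-\varphi(f(s))$. Integration gives
\[
D\le\sigma_s\Delta f-\frac{\xi}{4R}\Big((\Delta f)^2+\frac RS|\Delta f|\Big).
\]
Draw one $\vartheta$ uniformly from $[0,1)$ and let $\tilde f(s)=\frac RS\lfloor\frac SR\varphi(f(s))+\vartheta\rfloor$ for all $s$. Then $\tilde f\in\cF_U(I)$ and $\E\tilde f=\varphi\circ f$, so $\E\Delta\tilde f=D$. The increment $\Delta\tilde f$ is $D$ rounded up or down to a multiple of $R/S$. Thus $\E|\Delta\tilde f|=|D|$, and
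\[
\E(\Delta\tilde f)^2\le\Big(|D|+\frac RS\Big)|D|\le(\Delta f)^2+\frac RS|\Delta f| .
\]
The last two displays imply the claim.
\end{proof}

We record a consequence. Let $\rho'\in[0,1]$, let $b:\cS\to[0,H]$ vanish outside $U$, and suppose that
\[
\gap(s,a):=\rho'-\E_{s,a}[r+\Delta b]\ge0\qquad\text{on }U\times\cA .
\]
Round $b$ with $\xi=312\lambda H\le\frac12$. From now on, expectations also average over the rounding, which is independent of everything else. Since $r-\rho'+\sigma_s\E_{s,a}\Delta b=(1-\sigma_s)(r-\rho')-\sigma_s\gap(s,a)$, Lemma~\ref{lem:round} gives, on $U\times\cA$,
\begin{equation}\label{eq:bend}
\E_{s,a}\Big[r-\rho'+\Delta\tilde b+39\lambda\big((\Delta\tilde b)^2+(\Delta b)^2\big)\Big]\le312\lambda H-\tfrac12\gap(s,a).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Here $\lambda|g|\le2\lambda H\le\frac1{50}$, $K=|U|A$ and $\ln|\cH|=|U|\ln(S+1)$. This gives the sample bound. By the minimax theorem, some $\mu^\circ$ satisfies $\E_{\mu^\circ}[r+\Delta b]\ge\rho_U$ for all $b$ allowed in \eqref{eq:rhoU}. On the event of Lemma~\ref{lem:game}, we therefore have $\hat\rho\ge\rho_U-\eta$.

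If $H$ is valid, apply \eqref{eq:bend} with $b=h^*\mathbf 1_U$ and $\rho'=\rho^*$. For $h=\tilde b$ we have $g^2\le2+2(\Delta\tilde b)^2$. So every arm satisfies $\E_{s,a}[g+13\lambda g^2]\le\rho^*+338\lambda H\le\rho^*+\eta$. A minimum over $\cH$ is at most an average over $\tilde b$, and hence $\hat\rho\le\rho^*+2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:propose}]
The sample bound follows from $K=|U|A+1$ and $\ln|\cH|\le2|U|\ln(S+1)$.

\emph{A good distribution over arms.} Start from $s_0\sim q$ and follow a deterministic policy that attains the maximum in \eqref{eq:bellman}. Let $t_U$ be the first time outside $U$, and let $\gamma=1/(1+\beta)$. Define
\[
\mu^\circ(s,a)=\beta\sum_{t\ge0}\gamma^{t+1}\,\PP(t<t_U,\ s_t=s,\ a_t=a).
\]
The total mass is at most one; give the remainder to the idle arm. For any $h$ that vanishes outside $U$,
\[
\sum_{s,a}\mu^\circ(s,a)\E_{s,a}[\Delta h-\beta h(s)]
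=\beta\,\E\sum_{t<t_U}\big(\gamma^{t+1}h(s_{t+1})-\gamma^th(s_t)\big)=-\beta\langle q,h\rangle .
\]
By \eqref{eq:bellman},
\[
\sum_{s,a}\mu^\circ(s,a)\big(r(s,a)-\rho^*\big)=\beta\,\E\sum_{t<t_U}\gamma^{t+1}\big(h^*(s_t)-h^*(s_{t+1})\big)\ge-\beta H .
\]
The inequality is summation by parts: the weights are nonincreasing in $[0,1]$, and the unweighted partial sums are at least $-H$. With \eqref{eq:rhoprime}, we obtain $\E_{\mu^\circ}g\ge-\beta H-3\eta$ for every such $h$. By Lemma~\ref{lem:game}, with probability at least $1-\delta$,
\begin{equation}\label{eq:value}
\E_{\bar\mu}[g+13\lambda g^2]\ge-\beta H-5\eta\qquad\text{for all }h\in\cH .
\end{equation}
Fix any $\bar\mu$ that satisfies \eqref{eq:value}.

\emph{Construction of $v$.} Let $b$ attain the minimum in \eqref{eq:rhoU}. Since $\rho'\ge\rho_U$, its gaps are nonnegative and \eqref{eq:bend} applies. Write $\gap(s)$ for the average of $\gap(s,a)$ under $\bar\pi$.

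Consider the functions $v$ that vanish outside $U$, satisfy $-L\le v\le b$, and have
\[
v(s)=-L\quad\text{or}\quad G_4(v,s,\bar\pi)\ge\rho'-\eps/2\qquad\text{at each }s\in U .
\]
This family contains $-L\mathbf 1_U$, is compact, and is closed under maxima by monotonicity. Let $v$ be its largest member. It satisfies \eqref{eq:v}, because $\rho'\ge\rho$. Moreover,
\begin{equation}\label{eq:maximal}
G_4(v,s,\bar\pi)\le\rho'-\eps/2\qquad\text{whenever }v(s)<b(s).
\end{equation}
Otherwise we could raise $v(s)$ slightly. The constraint at $s$ would hold by continuity, and the other constraints by monotonicity.

\emph{A reply for the opponent.} Put $f=(v-b)/2$. It takes values in $[-L,0]$ and vanishes outside $U$. Round it with $\xi=\frac12$ to obtain $\tilde f$ and slopes $\sigma_s\in[\frac12,1]$. Since $\frac1{16L}\ge39\lambda$, Lemma~\ref{lem:round} gives, for $s\in U$,
\[
\E_{s,\bar\pi}\big[\Delta\tilde f+39\lambda(\Delta\tilde f)^2+16\lambda(\Delta f)^2\big]\le\sigma_s\,\E_{s,\bar\pi}\Delta f .
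\]
If $f(s)=0$, the right side is at most $0$ and $\tilde f(s)=0$. If $f(s)<0$, we use \eqref{eq:maximal} with $\Delta v=\Delta b+2\Delta f$ and $(\Delta v)^2\le2(\Delta b)^2+8(\Delta f)^2$. This gives
\[
\sigma_s\,\E_{s,\bar\pi}\Delta f\le\tfrac12\gap(s)+\E_{s,\bar\pi}\big[4\lambda(\Delta b)^2+16\lambda(\Delta f)^2\big]-\frac\eps8,
\]
while $-\beta\tilde f(s)\le\beta L=\eps/8$. In both cases,
\begin{equation}\label{eq:f}
\E_{s,\bar\pi}\big[\Delta\tilde f-\beta\tilde f(s)+39\lambda(\Delta\tilde f)^2\big]\le\tfrac12\gap(s)+4\lambda\,\E_{s,\bar\pi}(\Delta b)^2 .
\end{equation}

Now take $h=\tilde b+\tilde f\in\cH$. On a non-idle arm, $|g-\Delta h|\le2$, so
\[
13\lambda g^2\le156\lambda+39\lambda\big((\Delta\tilde b)^2+(\Delta\tilde f)^2\big).
\]
Average \eqref{eq:bend} over $\bar\pi$ and add \eqref{eq:f}. The gaps cancel. Using $0\le\tilde b\le H$ and $\E\tilde f\le f/2$, we get
\[
\E_{s,\bar\pi}[g+13\lambda g^2]\le468\lambda H+\beta\,\E\langle q,h\rangle\le\eta+\beta H+\tfrac\beta2\langle q,f\rangle .
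\]
The idle arm has $|g|\le1$, so it obeys the same bound. Average over $\bar\mu$ and compare with \eqref{eq:value}. This yields
\[
\langle q,-f\rangle\le4H+12\eta/\beta=4H+96\eta L/\eps .
\]
By Markov's inequality, $-f\le8H+192\eta L/\eps$ on at least half of $Q$. Since $v\ge2f$, the lemma follows.
\end{proof}

Steps 3 and 4 use one concentration bound.

\begin{lemma}\label{lem:conc}
Fix $f:\cS\to[0,L]$, a state $s$, a policy or action $\pi$, and $k\in\{0,1,2,3\}$. With $n$ independent transitions, and all residuals evaluated at $(f,s,\pi)$,
\[
\PP\big(\widehat G_{k+1}\ge G_k+\eta\big)\le e^{-n\lambda\eta},\qquad
\PP\big(\widehat G_k\le G_{k+1}-\eta\big)\le e^{-n\lambda\eta}.
\]
\end{lemma}

\begin{proof}
Let $x=\lambda\Delta f$, so $|x|\le\frac1{700}$. For $y=x-jx^2$ with $0\le j\le4$, Taylor's theorem gives $e^{\pm y}\le1\pm y+x^2$. Hence
\[
\E e^{x-(k+1)x^2}\le e^{\E[x-kx^2]},\qquad \E e^{-(x-kx^2)}\le e^{-\E[x-(k+1)x^2]} .
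\]
Multiply over the $n$ samples and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluate}]
(i) Fix $s\in U$. For $x\in\Lambda$, let $w^x$ be the largest function $\cS\to\Lambda$ that equals $x$ at $s$ and passes at every state of $U\setminus\{s\}$. It exists because $x\mathbf 1_{\{s\}}$ qualifies. The family $(w^x)_x$ does not depend on the samples drawn at $s$.

For $x\le y$, the function $(w^y-(y-x))_+$ equals $x$ at $s$ and passes on $U\setminus\{s\}$ by monotonicity. Thus $w^x-x\ge w^y-y$, and $\widehat G_3(w^x,s,\bar\pi)$ is nonincreasing in $x$. Also $w=w^{w(s)}$. Indeed, $w^{w(s)}\ge w$ with equality at $s$, so $w^{w(s)}$ passes at $s$ too, and $w$ is maximal.

Let $x_0$ be the least $x\in\Lambda$ with $G_2(w^x,s,\bar\pi)<\tau-4\eta$. If there is none, the claim holds at $s$. Otherwise, condition on the samples at the other states and apply Lemma~\ref{lem:conc} to $w^{x_0}$. With probability at least $1-\delta/(2S)$, we have $\widehat G_3(w^{x},s,\bar\pi)<\tau-3\eta$ at $x=x_0$, and therefore at all $x\ge x_0$. Since $w$ passes at $s$, either $w(s)=0$ or $w(s)<x_0$. In the latter case $G_2(w,s,\bar\pi)\ge\tau-4\eta$. A union bound over $s$ proves (i).

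(ii) Let $f=\eta\lfloor(v+L-H)_+/\eta\rfloor$, which takes values in $\Lambda$. Suppose that $s\in U$ and $f(s)>0$. Then $v(s)>-L$, and $\Delta f\ge\Delta v-\eta$ for all transitions from $s$. So $G_4(f,s,\bar\pi)\ge\tau-2\eta$. By Lemma~\ref{lem:conc} and a union bound, $f$ passes on all of $U$ with probability at least $1-\delta/2$. In that case $w\ge f\ge v+L-H-\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We use median elimination \cite{emm} in the following form. Given $A$ coins, it makes $O(A\alpha^{-2}\ln\frac1{\delta'})$ tosses on every run and, with probability at least $1-\delta'$, returns a coin whose probability of heads is within $\alpha$ of the largest.

Let $U^+=\{s\in U:w(s)>0\}$ and $m=|U^+|$; we may assume $m\ge1$. To toss the coin $(s,a)$, draw $\lceil3/(\lambda\eta)\rceil$ fresh transitions from $(s,a)$ and declare heads if $\widehat G_1(w,s,a)\ge\tau-5\eta$. For each $s\in U^+$, some action has $G_2(w,s,a)\ge\tau-4\eta$, because this holds on average under $\bar\pi$. By Lemma~\ref{lem:conc}, its probability of heads is at least $0.95$. Call $a$ \emph{bad} at $s$ if $G_0(w,s,a)<\tau-6\eta$. By the same lemma, a bad action has probability of heads at most $0.05$.

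An \emph{attempt} at $s$ runs median elimination with $\alpha=0.1$ and $\delta'=\delta/8$. It then tosses the returned coin $\lceil5\ln(8S/\delta)\rceil$ more times, and accepts the action if most of these tosses are heads. By Hoeffding's inequality, conditionally on the past, an attempt accepts a bad action with probability at most $\delta/(8S)$. It rejects with probability at most $\delta/8+\delta/(8S)\le\delta/4$.

Process the states of $U^+$ in order, repeating attempts at each state until an action is accepted. Stop after $2m$ attempts in total, and give arbitrary actions to all unassigned states of $U$. This uses $O(N_U)$ samples.

The expected number of rejections is at most $m\delta/2$. If a state of $U^+$ has no accepted action, there were more than $m$ rejections, which has probability at most $\delta/2$. The probability that any bad action is accepted is at most $2m\delta/(8S)\le\delta/4$. Outside these two events, \eqref{eq:sound} holds.
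\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Only the weights $W_t$ in Lemma~\ref{lem:game} require exponentially many steps. We replace them by the online Newton step \cite{hak}.

In both games, $\cH$ lies in a box $\mathcal B$, namely $[0,H]^U$ or $[-L,H]^U$. The payoff is affine in $h$, with gradient of Euclidean norm at most $3$. The bound $\lambda|g|\le\frac1{50}$ and our lower bounds on $\E_{\mu^\circ}g$ hold on all of $\mathcal B$. So we may take $W_t$ to be a point mass at any $h_t\in\mathcal B$ chosen from the past, provided that we replace \eqref{eq:prod}.

Let $h_1=0$, $\nabla_t=\nabla\ell_t(h_t)$, $M_0=\lambda I$, and
\[
M_t=M_{t-1}+14\lambda\omega_t\nabla g_t\nabla g_t^{\top},\qquad
h_{t+1}=\arg\min_{h\in\mathcal B}\Big\{\langle\nabla_t,h\rangle+\tfrac12\|h-h_t\|_{M_t}^2\Big\}.
\]
The loss $\ell_t$ is quadratic with Hessian $M_t-M_{t-1}$. With the optimality condition for $h_{t+1}$, this gives, for every $h\in\mathcal B$,
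\[
\ell_t(h_t)-\ell_t(h)\le\tfrac12\|h-h_t\|^2_{M_{t-1}}-\tfrac12\|h-h_{t+1}\|^2_{M_t}+\tfrac12\|\nabla_t\|^2_{M_t^{-1}} .
\]
Since $\nabla_t=\omega_t(1+14\lambda g_t(h_t))\nabla g_t$, we have $\lambda\nabla_t\nabla_t^\top\preceq M_t-M_{t-1}$. Therefore
\[
\lambda\sum_t\|\nabla_t\|^2_{M_t^{-1}}\le\sum_t\operatorname{tr}\big(M_t^{-1}(M_t-M_{t-1})\big)\le\ln\frac{\det M_T}{\det M_0}\le|U|\ln(1+252T).
\]
Also $\|h\|_{M_0}^2\le|U|/\lambda$. So \eqref{eq:prod} holds with $\ln|\cH|$ replaced by $O(|U|\ln T)$, and the rest of that proof is unchanged. It suffices to take
\[
T=\Theta\Big(\frac{|U|}{\lambda\eta}\Big(A\ln\frac1\delta+\ln\frac{S}{\lambda\eta}\Big)\Big)
\]
with a large enough constant. At level $j$ we have $\ln\frac{S}{\lambda_j\eta_j}=O(j+\ln\frac{SH}\eps)$, so the sum over levels converges as before.
\end{proof}

\subsection{Lemmas for the lower bound}\label{app:lower}

We use the change-of-measure inequality of \cite[Lemma 1]{kcg}, with the state-action pairs as arms. Let $M,M'$ have the same rewards and mutually absolutely continuous transition laws. Suppose that an algorithm stops almost surely, after making $N_{s,a}$ queries at each $(s,a)$. For any event $E$ determined by its run,
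\[
\sum_{s,a}\E_M[N_{s,a}]\operatorname{KL}\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big)\ge\kl\big(\PP_M(E),\PP_{M'}(E)\big),
\]
where $\kl$ is the binary relative entropy. We also use the elementary bounds
\[
x\ln\frac1y-\ln2\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)} .
\]

\begin{lemma}\label{lem:hardA}
Let $\zeta\le\frac1{3m}$. Then $M_\theta$ is weakly communicating, $\spn(h^*)=H/2$, and every $\eps$-optimal deterministic policy has $\pi(x_i)=\theta_i$ for all $i$.
\end{lemma}

\begin{proof}
Under every policy, the states $x_i,y_i$ form a single recurrent class. Equation~\eqref{eq:bellman} holds with $\rho^*=\frac12$, $h^*(y_i)=0$, and $h^*=H/2$ at all other states.

Fix a deterministic policy, and let $p_i$ and $\zeta_i$ be its probabilities of moving to $y_i$ and of jumping from $x_i$. Its stationary law $\nu$ satisfies $\nu(y_i)=\nu(x_i)p_i/p$. The jump flow into each component is the same, so $\nu(x_i)$ is proportional to $1/\zeta_i$. The gain is therefore $1/(2+8\eps\alpha)$, where $\alpha$ is the share of $\sum_i\nu(x_i)$ held by states with a wrong action. If there is such a state, then $\alpha\ge1/(1+m\zeta)\ge\frac34$. The gain is then at most $1/(2+6\eps)<\frac12-\eps$.
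\end{proof}

\begin{lemma}\label{lem:hardB}
Under the assumptions of Theorem~\ref{thm:lower}(b), the MDPs $M_0$ and $M_{i,a}$ are weakly communicating, and every solution of \eqref{eq:bellman} has span at most $H$. An $\eps$-optimal deterministic policy has $\pi(x_i)\ne a$ in $M_0$, and has $\pi(x_i)=a$ in $M_{i,a}$.
\end{lemma}

\begin{proof}
In $d$ travel steps from $x_i$, one can reach $x_{B^di+j\bmod m}$ for any $0\le j<B^d$. So every $x_j$ is reachable in $d=\lceil\log_Bm\rceil\le1+3\log_AS$ steps, and the MDPs are weakly communicating.

A recurrent class of a deterministic policy is either a cycle of travel actions, with gain $\frac12$, or a component in which an arm is played. Every component in which an arm is played is closed. Its gain is $\frac12$, $\frac1{2-8\eps}$ or $\frac1{2-16\eps}$, according to the arm. Consecutive values differ by at least $2\eps$, which proves the statement about policies. It also gives $\frac12\le\rho^*\le\min\{\frac23,\frac12+6\eps\}$.

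Let $h^*$ solve \eqref{eq:bellman}. The equation at $y_i$ gives $h^*(x_i)-h^*(y_i)=\rho^*H$. Along a travel action, $h^*$ increases by at most $\rho^*-\frac12\le6\eps$. At the extra state, if there is one, $h^*$ lies between $h^*(y_0)$ and $h^*(x_0)$. Hence $\spn(h^*)\le\frac23H+6\eps d\le H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The MDPs $M_\theta$ and $M_{\theta^i}$ differ only in two actions at $x_i$. As $\zeta\to0$, the divergences for these actions tend to $\kl(p,p(1+8\eps))$ and $\kl(p(1+8\eps),p)$, because the jumps contribute $O(\zeta\ln\frac1\zeta)$. Both limits are at most $171\eps^2/H$. Fix $\zeta\le\frac1{3m}$ so small that both divergences are at most $200\eps^2/H$.

Let $N_i$ be the number of queries at $x_i$. Let $E_\theta$ be the event that the output satisfies $\pi(x_i)=\theta_i$ for all $i$. By Lemma~\ref{lem:hardA}, $\PP_\theta(E_\theta)\ge\frac34$. The change-of-measure inequality gives
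\begin{equation}\label{eq:com}
\frac{200\eps^2}{H}\,\E_\theta N_i\ge\frac34\ln\frac1{\PP_{\theta^i}(E_\theta)}-\ln2 .
\end{equation}
The events $E_\theta$ are disjoint, so
\[
\sum_\theta\sum_i\PP_{\theta^i}(E_\theta)=\sum_\theta\sum_i\PP_\theta(E_{\theta^i})\le\frac{2^m}4 .
\]
Average \eqref{eq:com} over $\theta$ and $i$. By Jensen's inequality, the average of its right side is at least $\frac34\ln(4m)-\ln2\ge\frac14\ln(4m)\ge\frac14\ln S$. Since $m\ge S/3$, some $\theta$ satisfies
\[
\sum_i\E_\theta N_i\ge\frac{SH\ln S}{2400\,\eps^2}.
\]

(b) The MDPs $M_0$ and $M_{i,a}$ differ only at $(x_i,a)$, where the divergence is $\kl(p,p(1-16\eps))\le1024\eps^2/H$. By Lemma~\ref{lem:hardB}, the event $\{\pi(x_i)\ne a\}$ has probability at least $\frac34$ in $M_0$ and at most $\delta$ in $M_{i,a}$. Therefore
\[
\frac{1024\eps^2}{H}\,\E_{M_0}N_{x_i,a}\ge\frac34\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta .
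\]
Summing over the $m(A-B)-1\ge SA/12$ choices of $(i,a)$ completes the proof.
\end{proof}

\end{document}
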